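\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\pos}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\textbf{Exact Conditions for Target Controllability of\\ Christmas Trees with Cycles of Equal Length}}
\author{Claude}
\date{Autonomous unpublished manuscript}

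\begin{document}
\maketitle

\begin{abstract}
Christmas trees are single-input networks made of tree-like branches and disjoint cycles. Peruzzo, Baggio and Ticozzi gave a sufficient condition for their structural target controllability when the cycles have equal length and no cycle lies downstream of another. We give a necessary and sufficient graph-theoretic condition that assumes only equal cycle lengths. It holds for every number of control steps and can be checked by one maximum-flow computation. We also show that the remaining assumption matters: if a single self-loop is allowed in addition to cycles of one (unbounded) length, the decision problem becomes equivalent to Edmonds' problem on symbolic determinants.
\end{abstract}

\section{Introduction}

The wiring of a large network is usually known much better than the strength of its connections. Structural controllability \cite{Lin,Liu} is suited to this situation, because it asks what can be controlled for almost all weights on a given graph. For the full state, Lin's theorem answers this question completely.

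When only some nodes have to be steered, the relevant notion is structural target controllability \cite{MP,Gao}, and no comparable theorem is known. Exact criteria exist for special classes, such as directed trees \cite{Gao}, undirected networks \cite{Li} and generically diagonalizable systems \cite{ZFD}, while the general problem is still reported as open \cite{ZHXL}. To make progress on it, Peruzzo, Baggio and Ticozzi \cite{PBT} introduced Christmas trees. They proved a sufficient condition for the \emph{elementary} ones, whose cycles have equal length and do not lie downstream of one another. They left two questions open: to characterize the target controllable sets of elementary Christmas trees, and to extend the characterization to general Christmas trees.

\medskip\noindent\textbf{Contribution.}
First, we characterize the structurally target controllable sets of every Christmas tree whose cycles have equal length, however the cycles are arranged (Theorem~\ref{thm:main}). This settles the first question, and the second one for equal lengths. The characterization also gives the generic rank of the target controllability matrix and the least number of control steps. Its proof connects the problem with the GM-MDS theorem of coding theory \cite{Lovett,YH,GS}.

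Second, we deduce a sufficient condition for arbitrary input-accessible networks that contains the stem-cycle condition, the $k$-walk condition and the condition of \cite{PBT} (Corollary~\ref{cor:general}).

Third, we identify an obstacle to the rest of the second question. Our criterion fails when cycles of lengths one and two coexist. Moreover, a single exceptional self-loop among cycles of one unbounded length makes the decision problem equivalent to Edmonds' problem (Theorem~\ref{thm:hard}), for which no deterministic polynomial-time algorithm is known.

\medskip\noindent\textbf{Organization.}
Sec.~\ref{sec:prelim} fixes the setting and Sec.~\ref{sec:existing} recalls earlier conditions. Sec.~\ref{sec:trees} describes Christmas trees and their controllability matrices. Sec.~\ref{sec:uniform} contains the characterization and its consequences. Sec.~\ref{sec:mixed} treats cycles of different lengths, and Sec.~\ref{sec:concl} states what remains open.

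\medskip\noindent\textbf{Notation.}
The $(i,j)$ entry of a matrix $M$ is $[M]_{ij}$, and $|\Sc|$ is the size of a set $\Sc$. For integers $a,b$, the interval $[a,b]$ is the set of integers $j$ with $a\le j\le b$. Rational functions are identified with their Laurent expansions at the origin.

\section{Preliminaries}\label{sec:prelim}

We study systems
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu,\qquad y=Cx,
\end{equation}
with $n$ states, $m$ inputs and $p$ outputs, and their matrices
\[
\Rc_k=C\,[B\ \ AB\ \cdots\ A^{k-1}B].
\]
Each entry of $A$ and $B$ is either zero or a free weight, and the weights are independent indeterminates. The \emph{generic rank} of a matrix is its rank over the field of rational functions of the weights. It is the largest rank attained by real weights, and it is attained by almost all of them.

The graph $\Gc$ of \eqref{eq:sys} has state nodes $\Xc=\{1,\dots,n\}$ and one node for each input. A nonzero entry $[A]_{ji}$ or $[B]_{ji}$ is the weight of an edge from state or input $i$ to state $j$. A \emph{walk} follows edges and may repeat nodes. Its length is its number of edges and its weight is the product of their weights. A \emph{stem} is a walk from an input without repeated nodes, and a \emph{cycle} is a closed walk with no other repetition. The system is \emph{input accessible} if every state node ends a stem.

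Except in Proposition~\ref{prop:old}(i) and Corollary~\ref{cor:general}, there is a single input $u$. The \emph{depth} $d(x)$ is the length of a shortest walk from $u$ to $x$. For $\Tc\subseteq\Xc$, we write $\Rc_k(\Tc)$ for the matrix $\Rc_k$ in which $C$ consists of the rows of the identity indexed by $\Tc$. Its entry $(t,\ell)$ is the total weight of the walks of length $\ell$ from $u$ to $t$.

The \emph{dynamic graph} $\Dc_k$ has nodes $(x,s)$ for $x\in\Xc$, $0\le s<k$, and $(u,s)$ for $1\le s\le k$. It has an edge from $(v,s+1)$ to $(v',s)$ whenever $(v,v')$ is an edge of $\Gc$. A walk of length $\ell\le k$ from $u$ to $t$ corresponds to a path from $(u,\ell)$ to $(t,0)$. This path contains $(v,s)$ when the walk is at $v$ with $s$ steps to go.

\section{Structural target controllability and earlier conditions}\label{sec:existing}

\begin{definition}[Structural target controllability]
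A set $\Tc\subseteq\Xc$ is \emph{structurally target controllable in $k$ steps} if $\Rc_k(\Tc)$ has generic rank $|\Tc|$. It is \emph{structurally target controllable} if this holds for some $k$ or, equivalently by the Cayley--Hamilton theorem, for $k=n$.
\end{definition}

Two sufficient conditions are standard. The first follows from \cite{Hosoe} and the second is from \cite{Gao}.

\begin{proposition}[Stem-cycle and $k$-walk conditions]\label{prop:old}
In an input-accessible system, $\Tc$ is structurally target controllable if (i) it is covered by node-disjoint stems and cycles, or (ii) there is one input and the nodes of $\Tc$ have distinct depths.
\end{proposition}

A necessary condition comes from the dynamic graph, as in the work of Murota and Poljak \cite{MP}.

\begin{definition}[Linking]
A \emph{$k$-linking} of $\Tc$ consists of one walk of length at most $k$ from $u$ to each $t\in\Tc$, such that the corresponding paths in $\Dc_k$ are node-disjoint. That is, when the walks are timed to finish together, no two are ever at the same node at the same time.
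\end{definition}

\begin{proposition}[Linking condition]\label{prop:link}
If $\Tc$ is structurally target controllable in $k$ steps, then it has a $k$-linking.
\end{proposition}

Indeed, $\Dc_k$ is acyclic, so by the Lindstr\"om--Gessel--Viennot lemma \cite{Lind,GV} each minor of $\Rc_k(\Tc)$ of order $|\Tc|$ is a signed sum of weights of $k$-linkings. The converse can fail: the same weights occur at every time, so the terms may cancel.

The matching condition of \cite{Moo} only asks for walks of distinct lengths, and \cite{PBT} shows that it is not sufficient even for elementary Christmas trees. The criteria of \cite{Li,MDM,ZFD} assume symmetry, diagonalizability or self-loops at all nodes. Christmas trees have none of these properties in general; in particular, their branches produce nilpotent Jordan blocks.

\section{Christmas trees}\label{sec:trees}

\begin{definition}[Christmas tree \cite{PBT}]
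A single-input, input-accessible system is a \emph{Christmas tree} if
\begin{itemize}
\item[C1)] its cycles are pairwise node-disjoint;
\item[C2)] every cycle $c$ has exactly one node $v_c$ of in-degree two, called its \emph{junction};
\item[C3)] every state node that is not a junction has in-degree one.
\end{itemize}
\end{definition}

We write $\Pc$ for the set of cycles, and $r_c$ and $\alpha_c$ for the length and the weight of $c\in\Pc$. The $\alpha_c$ are algebraically independent by C1, and we put $\Fb=\Rb(\alpha_c:c\in\Pc)$.

The walks of a Christmas tree are easy to list. Call the edge of $c$ that enters $v_c$ its closing edge. By C3, whenever a walk from $u$ uses this edge, it has just made a full turn around $c$ from $v_c$. Deleting such turns one at a time leaves a walk without closing edges. Every state node has exactly one incoming edge that is not a closing edge, so there is exactly one such walk to each node $x$. It is the unique stem to $x$.

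Let $\Cc(x)$ be the set of cycles whose junctions lie on this stem. We say that $x$ is \emph{behind} these cycles (backward-connected to them, in the language of \cite{PBT}). Reinserting the turns and using C1 gives the following property.
\begin{itemize}
\item[P)] The walks from $u$ to $x$ are obtained, each exactly once, by following the stem to $x$ and making $m_c\ge0$ turns around $c$ at $v_c$, for every $c\in\Cc(x)$.
\end{itemize}

\begin{definition}[Uniform and elementary Christmas trees]
Consider the conditions
\begin{itemize}
\item[C4)] the cycles have a common length $r$ (we take $r=1$ if there are no cycles);
\item[C5)] $|\Cc(x)|\le1$ for every $x\in\Xc$.
\end{itemize}
We call a Christmas tree \emph{uniform} if it satisfies C4. It is \emph{elementary} \cite{PBT} if it satisfies C4 and C5.
\end{definition}

In a uniform Christmas tree, the \emph{periodic classes} of a target set $\Tc$ are
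\[
\Tc_i=\{t\in\Tc: d(t)\equiv i \bmod r\},\qquad i=0,\dots,r-1.
\]
The result that we improve reads as follows.

\begin{proposition}[{\cite[Theorem 1]{PBT}}]\label{prop:PBT}
In an elementary Christmas tree, let $\Tc_i^a$ consist of those $t\in\Tc_i$ that are behind no cycle, or are behind the same cycle as some target of depth $d(t)+r$. Suppose that, for every $i$, the nodes of $\Tc_i^a$ have distinct depths and the nodes of $\Tc_i\setminus\Tc_i^a$ are behind distinct cycles. Then $\Tc$ is structurally target controllable.
\end{proposition}

The next two lemmas translate controllability into linear independence. Neither requires C4.

\begin{lemma}[Rows of the controllability matrix]\label{lem:rows}
For a state node $t$ of a Christmas tree, let
\[
f_t(z)=\frac{z^{d(t)}}{\prod_{c\in\Cc(t)}(1-\alpha_cz^{r_c})}.
\]
A set $\Tc$ is structurally target controllable in $k$ steps if and only if no nontrivial $\Fb$-linear combination of the power series $f_t$, $t\in\Tc$, is divisible by $z^{k+1}$. It is structurally target controllable if and only if these series are linearly independent over $\Fb$.
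\end{lemma}

\begin{proof}
Let $\beta_t\neq0$ be the weight of the stem to $t$. By property P, the entry $(t,\ell)$ of $\Rc_k(\Tc)$ is the coefficient of $z^\ell$ in $\beta_tf_t$. Dividing each row by $\beta_t$ leaves a matrix over $\Fb$ of the same rank. Since $f_t$ has no constant term, the first claim follows. The second follows by taking $k$ large.
\end{proof}

Under C5 the denominators can be removed. We associate with $\Tc$ a list of sets of integers, called \emph{windows}, and a polynomial for each window.
\begin{itemize}
\item A target $t$ behind no cycle contributes the window $\{d(t)\}$, with polynomial $z^{d(t)}$.
\item For each cycle $c$ and each residue modulo $r_c$, list the depths $d_1\le\dots\le d_s$, with repetitions, of the targets behind $c$ whose depth has that residue. Each $j<s$ contributes
\[
W=\{d_j,\ d_j+r_c,\ \dots,\ d_{j+1}-r_c\},\quad\text{with polynomial}\quad \sum_{\ell\in W}\alpha_c^{(\ell-d_j)/r_c}z^\ell .
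\]
If $d_j=d_{j+1}$, the window is empty and its polynomial is zero.
\end{itemize}

\begin{lemma}[Reduction to windows]\label{lem:windows}
In a Christmas tree that satisfies C5, a set $\Tc$ is structurally target controllable if and only if its window polynomials are linearly independent over $\Fb$.
\end{lemma}

\begin{proof}
We extend the row reduction of \cite{PBT} to arbitrary gaps between depths. If $t,t'$ are consecutive in a list of the cycle $c$, their window polynomial is $f_t-\alpha_c^{(d(t')-d(t))/r_c}f_{t'}$. An invertible triangular transformation therefore turns the $f_t$ into the window polynomials, together with the function $f_t$ of the last target of each list.

It remains to show that these last functions are independent modulo polynomials. Suppose that a combination of them, written as $\sum_c N_c(z)/(1-\alpha_cz^{r_c})$, is a polynomial. The denominators are pairwise coprime, so each divides its numerator. Modulo $1-\alpha_cz^{r_c}$, the power $z^d$ is a nonzero scalar multiple of $z^{d\bmod r_c}$. The exponents in $N_c$ have distinct residues, so all its coefficients vanish.
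\end{proof}

\section{Target controllability of uniform Christmas trees}\label{sec:uniform}

We begin with an algebraic lemma. For integers $a,b$ and a set $\Sc\subseteq\Pc$, call $\tau=(a,b,\Sc)$ a \emph{triple} if
\[
\delta(\tau):=b-a+1+|\Sc|\ge1 .
\]
Let $V(\tau)$ be the $\Fb$-vector space of dimension $\delta(\tau)$ with basis
\begin{equation}\label{eq:basis}
\frac{w^j}{\prod_{c\in\Sc}(1-\alpha_cw)},\qquad a\le j\le b+|\Sc|.
\end{equation}
For a nonempty family of triples $\tau_t=(a_t,b_t,\Sc_t)$, $t\in\Ic$, put
\[
\tau_\Ic=\Big(\min_{t\in\Ic}a_t,\ \max_{t\in\Ic}b_t,\ \bigcup_{t\in\Ic}\Sc_t\Big).
\]
Passing to the common denominator shows that $V(\tau_t)\subseteq V(\tau_\Ic)$ for $t\in\Ic$.

The lemma is a form of the GM-MDS theorem of Lovett \cite{Lovett} and of Yildiz and Hassibi \cite{YH}, as extended by Greaves and Syatriadi \cite[Theorem 5.1]{GS} to two points of arbitrary multiplicity. Here those points are $0$ and $\infty$. Since \cite{GS} is stated for polynomials over finite ground fields, we include a proof, which follows Lovett's induction.

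\begin{lemma}[Independence with generic poles]\label{lem:gm}
Let $\tau_t$, $t\in\Jc$, be finitely many triples such that
\begin{equation}\label{eq:gm}
\sum_{t\in\Ic}\delta(\tau_t)\le\delta(\tau_\Ic)\qquad\text{for all nonempty }\Ic\subseteq\Jc .
\end{equation}
Then the sum of the spaces $V(\tau_t)$, $t\in\Jc$, is direct.
\end{lemma}

\begin{proof}
In this proof $\Pc$ is any finite index set of indeterminates. We use induction on $|\Pc|+|\Jc|+\sum_t\delta(\tau_t)$. The claim is trivial for $|\Jc|\le1$, so let $|\Jc|\ge2$ and $a=\min_{t\in\Jc}a_t$.

\emph{Case 1: equality holds in \eqref{eq:gm} for some $\Ic$ with $2\le|\Ic|<|\Jc|$.}
By induction the sum over $\Ic$ is direct, and by dimension it equals $V(\tau_\Ic)$. Replace the triples indexed by $\Ic$ with the single triple $\tau_\Ic$. An inequality involving the new triple is an old inequality for a superset of $\Ic$, so \eqref{eq:gm} still holds. By induction the new sum is direct, and hence so is the original one.

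\emph{Case 2: Case 1 does not apply, and some $t_0$ has $a_{t_0}=a$ and $\Sc_{t_0}\ne\emptyset$.}
Fix $c\in\Sc_{t_0}$ and define
\[
\tau'_t=\begin{cases}(a_t-1,\ b_t,\ \Sc_t\setminus\{c\})&\text{if }c\in\Sc_t,\\ \tau_t&\text{otherwise.}\end{cases}
\]
Then $\delta(\tau'_t)=\delta(\tau_t)$ for every $t$, and $\delta(\tau'_\Ic)\ge\delta(\tau_\Ic)-1$ for every $\Ic$. Also $\delta(\tau'_\Jc)=\delta(\tau_\Jc)$, because $t_0$ lowers the first component to $a-1$. The inequalities with $2\le|\Ic|<|\Jc|$ were strict, so the new family satisfies \eqref{eq:gm}. It involves only $\Pc\setminus\{c\}$, and by induction the sum of the $V(\tau'_t)$ is direct.

Put $\gamma=1/\alpha_c$. After rescaling, we may replace the factor $1-\alpha_cw$ by $w-\gamma$ in the bases \eqref{eq:basis} of the spaces $V(\tau_t)$. Multiply all these basis elements by
\[
w^{-a}(w-\gamma)\prod_{c'\in\Pc\setminus\{c\}}(1-\alpha_{c'}w).
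\]
The results are polynomials in $w$, $\gamma$ and the $\alpha_{c'}$. At $\gamma=0$ they become the basis elements of the spaces $V(\tau'_t)$, all multiplied by the same nonzero function. Their coefficient matrix thus has full row rank at $\gamma=0$, and therefore also for indeterminate $\gamma$.

\emph{Case 3: every $t$ with $a_t=a$ has $\Sc_t=\emptyset$.}
Two such indices $t,t'$ would give $\delta(\tau_{\{t,t'\}})=\max\{\delta(\tau_t),\delta(\tau_{t'})\}$, contrary to \eqref{eq:gm}. So there is only one, say $t_0$. Suppose that $\sum_tg_t=0$ with $g_t\in V(\tau_t)$. The power $w^a$ can occur only in $g_{t_0}$, so its coefficient there is zero.

If $\delta(\tau_{t_0})=1$, then $g_{t_0}=0$, and we apply induction to $\Jc\setminus\{t_0\}$. Otherwise $g_{t_0}\in V(a+1,b_{t_0},\emptyset)$. Replacing $\tau_{t_0}$ with this triple lowers both sides of \eqref{eq:gm} by one for each $\Ic$ that contains $t_0$, so induction applies again. In both cases every $g_t$ is zero.
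\end{proof}

Consider now a uniform Christmas tree. The \emph{reduced depth} of a node is
\[
\bar d(x)=d(x)-r\,|\Cc(x)|,
\]
which may be negative. For a nonempty subset $\Ic$ of a periodic class, let $\Cc(\Ic)=\bigcup_{t\in\Ic}\Cc(t)$ and define
\[
h(\Ic)=1+|\Cc(\Ic)|+\frac1r\Big(\max_{t\in\Ic}\bar d(t)-\min_{t\in\Ic}d(t)\Big).
\]

\begin{theorem}[Target controllability of uniform Christmas trees]\label{thm:main}
Consider a Christmas tree whose cycles all have length $r$, a set $\Tc\subseteq\Xc$ and an integer $k\ge1$. The following are equivalent.
\begin{itemize}
\item[(a)] $\Tc$ is structurally target controllable in $k$ steps.
\item[(b)] $\Tc$ has a $k$-linking.
\item[(c)] For every $i$ and every nonempty $\Ic\subseteq\Tc_i$,
\begin{align}
|\Ic|&\le h(\Ic),\label{eq:hall}\\
\min_{t\in\Ic}d(t)+r(|\Ic|-1)&\le k.\label{eq:time}
\end{align}
\end{itemize}
In particular, $\Tc$ is structurally target controllable if and only if \eqref{eq:hall} holds for every nonempty subset of every periodic class.
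\end{theorem}

\begin{proof}
The implication (a)$\Rightarrow$(b) is Proposition~\ref{prop:link}. The last assertion follows from the equivalence, since \eqref{eq:time} holds for all large $k$.

\smallskip
(b)$\Rightarrow$(c). Fix a $k$-linking and a nonempty $\Ic\subseteq\Tc_i$. Put $a=\min_{t\in\Ic}d(t)$ and $b=\max_{t\in\Ic}\bar d(t)$. The walks to $\Ic$ start at different copies of $u$, so their lengths are distinct. These lengths lie in $[a,k]$ and, like $a$ and $b$, are congruent to $i$ modulo $r$. This proves \eqref{eq:time}.

To prove \eqref{eq:hall}, we find at most $h(\Ic)$ nodes of $\Dc_k$ that meet all these walks. Define the \emph{level} of a cycle by $\kappa(c)=|\Cc(v_c)|$. Take $t\in\Ic$ and let $c_1,\dots,c_s$ be the cycles of $\Cc(t)$ in their order along the stem, so that $\kappa(c_j)=j$. Suppose that the walk to $t$ makes $m_j$ turns around $c_j$, and put
\[
\lambda_j=d(t)+r(m_{j+1}+\dots+m_s),\qquad 0\le j\le s.
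\]
The walk has length $\lambda_0$. For $j\geq 1$, it passes through $(v_{c_j},\lambda-d(v_{c_j}))$ for each $\lambda\in\{\lambda_j,\lambda_j+r,\dots,\lambda_{j-1}\}$.

If $\lambda_0\le b$, the walk starts at one of the nodes
\begin{equation}\label{eq:cut1}
(u,\ell),\qquad \ell\in[a,b],\quad \ell\equiv i \bmod r.
\end{equation}
Otherwise, let $j$ be the least index with $\lambda_j\le b+jr$. It exists because $\lambda_s=\bar d(t)+sr\le b+sr$, and $j\ge1$. By minimality $\lambda_{j-1}>b+(j-1)r$, and by congruence $\lambda_{j-1}\ge b+jr$. Hence
\[
a\le\lambda_j\le b+jr\le\lambda_{j-1},
\]
and the walk passes through one of the nodes
\begin{equation}\label{eq:cut2}
\big(v_c,\ b+r\kappa(c)-d(v_c)\big),\qquad c\in\Cc(\Ic),\quad \kappa(c)\ge\nu:=(a-b)/r.
\end{equation}

If $\nu\le1$, there are $1-\nu$ nodes in \eqref{eq:cut1} and at most $|\Cc(\Ic)|$ in \eqref{eq:cut2}. If $\nu\ge2$, there are none in \eqref{eq:cut1}. In that case any $t\in\Ic$ has $|\Cc(t)|=(d(t)-\bar d(t))/r\ge\nu$. So $\Cc(\Ic)$ contains cycles of levels $1,\dots,\nu-1$, and these are excluded from \eqref{eq:cut2}. In both cases the total is at most $|\Cc(\Ic)|+1-\nu=h(\Ic)$. The paths are node-disjoint, so \eqref{eq:hall} follows.

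\smallskip
(c)$\Rightarrow$(a). Suppose that $\sum_{t\in\Tc}\mu_tf_t$ is divisible by $z^{k+1}$, with $\mu_t\in\Fb$. By Lemma~\ref{lem:rows}, we have to show that every $\mu_t$ is zero. For $t\in\Tc_i$, put $a_t=(d(t)-i)/r$. Then
\[
f_t(z)=z^ig_t(z^r),\qquad g_t(w)=\frac{w^{a_t}}{\prod_{c\in\Cc(t)}(1-\alpha_cw)} .
\]
Different classes involve disjoint sets of powers of $z$. So we may fix a nonempty class $\Tc_i$, and $g=\sum_{t\in\Tc_i}\mu_tg_t$ is divisible by $w^{k'+1}$, where $k'=\lfloor(k-i)/r\rfloor$.

The function $g_t$ spans $V(\tau_t)$ for the triple
\[
\tau_t=\big(a_t,\ a_t-|\Cc(t)|,\ \Cc(t)\big),\qquad\delta(\tau_t)=1 .
\]
To account for the number of steps, we add the triple $\tau_*=(k'+1,k'+1,\Pc)$ and check \eqref{eq:gm} for the family indexed by $\Tc_i\cup\{*\}$.

Let $\Ic\subseteq\Tc_i$ be nonempty. Since $\delta(\tau_\Ic)=h(\Ic)$, the inequality for $\Ic$ is \eqref{eq:hall}. Applying \eqref{eq:time} to single nodes gives $a_t\le k'$ for all $t\in\Tc_i$, so $\tau_{\Ic\cup\{*\}}=(\min_{t\in\Ic}a_t,\ k'+1,\ \Pc)$. Applying \eqref{eq:time} to $\Ic$ now gives
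\[
\delta(\tau_{\Ic\cup\{*\}})-\delta(\tau_*)=k'+1-\min_{t\in\Ic}a_t\ge|\Ic| ,
\]
which is the inequality for $\Ic\cup\{*\}$. By Lemma~\ref{lem:gm}, the sum of $V(\tau_*)$ and the lines $\Fb g_t$, $t\in\Tc_i$, is direct.

Finally, $g$ lies in $V(\tau_{\Tc_i\cup\{*\}})$. Its numerator over $\prod_{c\in\Pc}(1-\alpha_cw)$ is divisible by $w^{k'+1}$, because $g$ is. Thus $g\in V(\tau_*)$, and directness forces $\mu_t=0$ for all $t\in\Tc_i$.
\end{proof}

Conditions (b) and (c) provide short certificates for both answers: a family of walks when $\Tc$ is controllable, and a violated inequality when it is not. They also give the following information.

\begin{corollary}[Rank, number of steps and general outputs]\label{cor:rank}
Consider a uniform Christmas tree and a nonempty set $\Tc\subseteq\Xc$.
\begin{enumerate}
\item The generic rank of $\Rc_k(\Tc)$ is the largest number of node-disjoint paths in $\Dc_k$ from the copies of $u$ to $\Tc\times\{0\}$. It can be computed deterministically in time $O(nk|\Tc|)$.
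\item Let $d_{i,1}\ge d_{i,2}\ge\cdots$ be the depths of the nodes of $\Tc_i$. If $\Tc$ is structurally target controllable, the least number of steps is $\max_{i,j}\{d_{i,j}+r(j-1)\}$.
\item Let $C$ be any $p\times n$ matrix whose nonzero entries are further independent weights. Then $\Rc_k$ has generic rank $p$ if and only if there are distinct nodes $t_1,\dots,t_p$ with $[C]_{jt_j}\ne0$ for all $j$ that have a $k$-linking.
\end{enumerate}
\end{corollary}

\begin{proof}
For 1), apply Theorem~\ref{thm:main} to the subsets of $\Tc$. In-degrees are at most two, so $\Dc_k$ has $O(nk)$ edges, and a maximum flow with unit node capacities needs at most $|\Tc|$ augmentations.

For 2), the largest left side of \eqref{eq:time} over the sets $\Ic\subseteq\Tc_i$ of size $j$ is $d_{i,j}+r(j-1)$.

For 3), expand a minor of order $p$ of $C\Rc_k(\Xc)$ by the Cauchy--Binet formula. Different column sets of $C$ give different monomials in its entries, so the terms do not cancel. Hence the rank is $p$ exactly when some $p$ nodes index both a nonzero minor of $C$ and independent rows of $\Rc_k(\Xc)$. Now apply Theorem~\ref{thm:main}.
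\end{proof}

For elementary Christmas trees the criterion reduces to a bipartite matching.

\begin{corollary}[Elementary Christmas trees]\label{cor:elem}
In an elementary Christmas tree, $\Tc$ is structurally target controllable if and only if one can choose an integer from each window so that the chosen integers are distinct.
\end{corollary}

\begin{proof}
If $\Tc$ is structurally target controllable, the coefficient matrix of the window polynomials has full row rank by Lemma~\ref{lem:windows}. A nonzero term of a nonzero maximal minor gives the choice.

Conversely, suppose that such a choice exists. Let $\Ic\subseteq\Tc_i$ be nonempty, with $a=\min_{t\in\Ic}d(t)$ and $b=\max_{t\in\Ic}\bar d(t)$. By C5, $b\ge a-r$, so $[a,b]$ contains exactly $1+(b-a)/r$ integers congruent to $i$. The window of a node of $\Ic$ behind no cycle consists of one of these integers. If $s\ge1$ nodes of $\Ic$ are behind $c$, their depths lie in $[a,b+r]$, so at least $s-1$ windows of $c$ consist of such integers. Therefore $|\Ic|-|\Cc(\Ic)|\le1+(b-a)/r$, which is \eqref{eq:hall}.
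\end{proof}

\begin{remark}
The hypotheses of Proposition~\ref{prop:PBT} say that the depths in each list increase in steps of exactly $r$ and that the resulting one-element windows, together with those of the targets behind no cycle, are distinct. Proposition~\ref{prop:PBT} is thus the case of Corollary~\ref{cor:elem} in which every window has one element. The set $\{2,6,8,12\}$, given in \cite[Sec.~V]{PBT} as a controllable set missed by that proposition, has two windows, both equal to $\{2,4\}$. Corollary~\ref{cor:elem} accepts it.
\end{remark}

As observed in \cite{PBT}, a criterion for Christmas trees can be applied to subgraphs of other networks. We can combine several trees with further cycles of any lengths.

\begin{corollary}[General networks]\label{cor:general}
Consider an input-accessible system with any number of inputs. Suppose that $\Tc$ is covered by pairwise node-disjoint subgraphs, each of which is a cycle or a uniform Christmas tree rooted at an input. The cycle length may vary from tree to tree. If the targets in each tree satisfy the inequalities \eqref{eq:hall} of that tree, then $\Tc$ is structurally target controllable.
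\end{corollary}

\begin{proof}
We use the following fact \cite{HM,Hosoe}: in an input-accessible system with generic weights, $[A-\lambda I\ \ B]$ has rank $n$ for every complex $\lambda\ne0$. Let $\Gamma=[B\ \cdots\ A^{n-1}B]$. By this fact, the map induced by $A$ on $\Rb^n/\operatorname{im}\Gamma$ is generically nilpotent, so $\operatorname{im}A^n\subseteq\operatorname{im}\Gamma$. Hence $C\Gamma$ and $C[\Gamma\ \ A^n]$ have the same generic rank, where $C$ selects $\Tc$.

Give weight zero to all edges outside the subgraphs, and generic weights to the others. By Theorem~\ref{thm:main}, the image of $C\Gamma$ contains the coordinate vectors of the targets in the trees. The matrix $A$ is block diagonal with an invertible block for each separate cycle, so the image of $CA^n$ contains the coordinate vectors of the remaining targets. Thus $C[\Gamma\ \ A^n]$ has full row rank for these weights, and therefore generically.
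\end{proof}

Taking the trees to be stems gives Proposition~\ref{prop:old}(i). A shortest-path tree gives Proposition~\ref{prop:old}(ii), and one elementary tree gives Proposition~\ref{prop:PBT}. The gain over all three can be arbitrarily large.

\begin{example}
Take a stem $u\to1\to\dots\to q$, with $q\ge2$, and put a self-loop at each of the nodes $1,\dots,q$. From node $j$, attach a path of $q+1-j$ new nodes ending in a target $t_j$. This is a uniform Christmas tree with $r=1$, $d(t_j)=q+1$ and $\bar d(t_j)=q+1-j$. If the smallest and largest indices in $\Ic$ are $j_1$ and $j_2$, then $h(\Ic)=1+j_2-j_1\ge|\Ic|$. So the set of all $q$ targets is structurally target controllable, and the least number of steps is $2q$.

The targets are leaves of equal depth, so Proposition~\ref{prop:old} certifies only one of them at a time. An elementary subtree contains at most one self-loop, so Proposition~\ref{prop:PBT} certifies at most two.

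Theorem~\ref{thm:main} also detects obstructions. If a new node $t'$ is attached after $t_2$, then $h(\{t_1,t_2,t'\})=2$, so these three nodes cannot be controlled together. The corresponding relation is $f_{t_1}=f_{t_2}-\alpha_2f_{t'}$, where $\alpha_2$ is the weight of the self-loop at node $2$.\hfill$\triangle$
\end{example}

\section{Christmas trees with cycles of different lengths}\label{sec:mixed}

Theorem~\ref{thm:main} removes C5. We now show that C4 cannot be removed in the same way, even if C5 is kept.

\begin{example}[A linking without controllability]\label{ex:mixed}
Join $u$ to a cycle of length two and weight $\xi$, and to a self-loop of weight $\omega$. Attach a path to each junction. On the first path take targets of depths $2,3,6,7$, and on the second take targets of depths $2,4,6$.

Choose the walks of lengths $2,5,8,7$ and $3,4,6$ to these targets, in this order. The lengths are distinct. The walks visit the first junction with $\{1\},\{2,4\},\{5,7\},\{6\}$ steps to go, and the second with $\{1,2\},\{3\},\{5\}$ steps to go. Two walks that meet at a node of in-degree one also meet one step earlier, so these walks form an $8$-linking.

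However, the window polynomials
\[
p_1=z^2(1+\xi z^2),\quad p_2=z^3(1+\xi z^2),\quad p_3=z^2(1+\omega z),\quad p_4=z^4(1+\omega z)
\]
satisfy $p_1+\omega p_2=p_3+\xi p_4$. By Lemma~\ref{lem:windows}, the target set is not structurally target controllable.\hfill$\triangle$
\end{example}

Cancellations of this kind can encode any symbolic determinant. \emph{Edmonds' problem} \cite{Edmonds} asks whether $\det M$ is a nonzero polynomial, for a square matrix $M$ whose entries are $0$, $1$ or variables, where a variable may occur many times. The version with integer linear forms as entries reduces to this one by the standard device of auxiliary rows and columns. No deterministic polynomial-time algorithm for it is known \cite{Hirai}, and such an algorithm would imply circuit lower bounds \cite{KI}.

\begin{theorem}[One exceptional self-loop]\label{thm:hard}
Consider the Christmas trees that satisfy C5 and in which all cycles except one self-loop have the same length, this length being part of the input. Deciding whether a given set is structurally target controllable in such a tree is equivalent to Edmonds' problem under polynomial-time many-one reductions.
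\end{theorem}

\begin{proof}
Given a tree and a target set, let $E$ be the matrix of $n\times n$ blocks that has identities on the diagonal, copies of $A$ just below it, and zeros elsewhere. The Schur complement of $E$ in
\[
\begin{bmatrix}E& I_n\otimes B\\ [\,0\ \cdots\ 0\ \ C\,]&0\end{bmatrix}
\]
is $\Rc_n(\Tc)$, up to the order and signs of its columns. Appending $n-|\Tc|$ rows of new variables gives an equivalent instance of Edmonds' problem.

For the opposite reduction, let $M$ be given.

\smallskip
\emph{Step 1: a normal form.}
Take a basis vector $y_j$ for each column of $M$, and two basis vectors $y'_{ij},y''_{ij}$ for each entry $[M]_{ij}$ that is a variable. For each such entry, form the vectors
\[
y_j+y'_{ij},\qquad [M]_{ij}\,y'_{ij}+y''_{ij}.
\]
For each row $i$, form the vector
\[
\sum_{j:\,[M]_{ij}=1}y_j+\sum_{j:\,[M]_{ij}\text{ a variable}}y''_{ij}.
\]
The vectors of the first two kinds are independent. Modulo them, the $y_j$ form a basis and $y''_{ij}\equiv[M]_{ij}y_j$, so the vectors of the third kind become the rows of $M$. The whole list is therefore independent if and only if $\det M\neq0$.

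Rename the basis $e_1,\dots,e_L$ so that each $y''_{ij}$ directly follows $y'_{ij}$ and the pairs belonging to one variable are consecutive. The list splits into groups $g=1,\dots,q$, each described by a set $\Sc_g\subseteq[1,L]$:
\begin{itemize}
\item a \emph{sum group} consists of the single vector $\sum_{l\in\Sc_g}e_l$;
\item a \emph{variable group} consists of the vectors $x_ge_l+e_{l+1}$, $l\in\Sc_g$, where $\Sc_g$ is an arithmetic progression of difference two and the variable $x_g$ occurs in no other group.
\end{itemize}

\emph{Step 2: the network.}
Put $r=L+2$ and write $\pos{l}{j}=2+l+rj$ for $0\le l\le L+1$ and $j\ge0$. Join $u$ to the junctions of $2q+1$ disjoint cycles: a self-loop of weight $\omega$ and, for each $g$, two cycles of length $r$ with weights $\xi_g$ and $\eta_g$. To each junction attach a path of new nodes, of depths $2,3,\dots,\pos{L+1}{2q+1}$. This is a Christmas tree of the required type and of polynomial size. All targets will lie on the attached paths.

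Let $1\le g\le q$ and $0\le l\le L$. If $l\in\Sc_g$, take targets of depths $\pos{l}{2g-2}$ and $\pos{l}{2g}$ behind the cycle of weight $\xi_g$, and of depths $\pos{l}{2g-1}$ and $\pos{l}{2g+1}$ behind the cycle of weight $\eta_g$. If $l\notin\Sc_g$, exchange the roles of the two cycles. Different values of $l$ give different residues modulo $r$. The window polynomials of the cycles of length $r$ are therefore
\begin{equation}\label{eq:binom}
z^{\pos{l}{j}}+\theta_{l,j}\,z^{\pos{l}{j+1}},\qquad 0\le l\le L,\quad 0\le j<2q,
\end{equation}
where $(\theta_{l,2g-2},\theta_{l,2g-1})$ is $(\xi_g,\eta_g)$ if $l\in\Sc_g$ and $(\eta_g,\xi_g)$ otherwise.

Next, call the following disjoint intervals \emph{active}:
\begin{itemize}
\item $[\pos{0}{0},\pos{L}{0}]$;
\item $[\pos{0}{2g-1},\pos{L}{2g-1}]$, for each sum group $g$;
\item $[\pos{l}{2g-1},\pos{l+1}{2g-1}]$, for each variable group $g$ and each $l\in\Sc_g$.
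\end{itemize}
Behind the self-loop, take as targets the nodes whose depth is the first element of an active interval or is one more than its last element. The windows of the self-loop are then the active intervals and the nonempty gaps between consecutive ones. The active intervals of one group are adjacent, so every gap contains a number $\pos{L+1}{j}$. This number lies in no other window. The polynomials of the gaps can thus be discarded without affecting independence.

\smallskip
\emph{Step 3: elimination.}
The remaining polynomials lie in the span of the $z^{\pos{l}{j}}$ with $0\le l\le L$ and $0\le j\le2q$. The binomials \eqref{eq:binom} are independent. Modulo them, this span has the basis $\omega^lz^{\pos{l}{0}}$, $0\le l\le L$, which we denote by $e_0,\dots,e_L$. Repeated use of $z^{\pos{l}{j+1}}\equiv-z^{\pos{l}{j}}/\theta_{l,j}$ gives
\[
\omega^lz^{\pos{l}{2g-1}}\equiv-\frac{e_l}{\theta_{l,2g-2}\prod_{g'<g}\xi_{g'}\eta_{g'}} .
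\]
Put $x_g=\eta_g/\xi_g$ for every group $g$. These ratios are algebraically independent. Up to a nonzero factor that does not depend on $l$, the right side is $x_ge_l$ for $l\in\Sc_g$ and $e_l$ otherwise. Up to nonzero factors, the polynomials of the three kinds of active intervals therefore become
\[
\sigma:=e_0+\dots+e_L,\qquad \sigma+(x_g-1)\sum_{l\in\Sc_g}e_l,\qquad x_ge_l+e_{l+1}.
\]
Subtract $\sigma$ from each vector of the second kind and divide by $x_g-1$. Then $\sigma$ is the only vector that involves $e_0$, and it can be discarded. What remains is the list of Step~1. By Lemma~\ref{lem:windows}, the target set is structurally target controllable if and only if $\det M\ne0$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The two assumptions that define elementary Christmas trees play different roles. When all cycles have the same length, they may be arranged in any way: linkings, or equivalently the inequalities \eqref{eq:hall}, decide structural target controllability. When even one cycle has a different length, linkings are no longer sufficient. A criterion for all Christmas trees that could be checked in deterministic polynomial time would solve Edmonds' problem in the same sense.

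We have not characterized the target controllable sets for unequal cycle lengths. The reduction in Theorem~\ref{thm:hard} uses cycles whose length grows with the instance, so it leaves room for an efficient criterion when the lengths are bounded. Example~\ref{ex:mixed} shows that such a criterion would have to go beyond linkings already for lengths one and two.

\begin{thebibliography}{99}
\small

\bibitem{Lin} C.-T. Lin, ``Structural controllability,'' \emph{IEEE Trans. Autom. Control}, vol.~19, no.~3, pp.~201--208, 1974.

\bibitem{Liu} Y.-Y. Liu, J.-J. Slotine, and A.-L. Barab\'asi, ``Controllability of complex networks,'' \emph{Nature}, vol.~473, pp.~167--173, 2011.

\bibitem{MP} K. Murota and S. Poljak, ``Note on a graph-theoretic criterion for structural output controllability,'' \emph{IEEE Trans. Autom. Control}, vol.~35, no.~8, pp.~939--942, 1990.

\bibitem{Gao} J. Gao, Y.-Y. Liu, R. M. D'Souza, and A.-L. Barab\'asi, ``Target control of complex networks,'' \emph{Nature Communications}, vol.~5, art.~5415, 2014.

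\bibitem{Li} J. Li, X. Chen, S. Pequito, G. J. Pappas, and V. M. Preciado, ``On the structural target controllability of undirected networks,'' \emph{IEEE Trans. Autom. Control}, vol.~66, 2021. See also arXiv:1809.06773.

\bibitem{ZFD} Y. Zhang, T. Fernando, and M. Darouach, ``Generic diagonalizability, structural functional observability and output controllability,'' \emph{Automatica}, 2025.

\bibitem{ZHXL} Y. Zhang, Y. Han, Y. Xia, and A. Li, ``On diagonalizable systems with random structure,'' arXiv:2601.21710, 2026.

\bibitem{PBT} M. Peruzzo, G. Baggio, and F. Ticozzi, ``Finding conditions for target controllability under Christmas trees,'' arXiv:2504.17406, 2025.

\bibitem{Lovett} S. Lovett, ``MDS matrices over small fields: A proof of the GM-MDS conjecture,'' in \emph{Proc. IEEE FOCS}, 2018. arXiv:1803.02523.

\bibitem{YH} H. Yildiz and B. Hassibi, ``Optimum linear codes with support constraints over small fields,'' arXiv:1803.03752, 2018.

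\bibitem{GS} G. Greaves and J. Syatriadi, ``Reed--Solomon codes over small fields with constrained generator matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019. arXiv:1808.06306.

\bibitem{Hosoe} S. Hosoe, ``Determination of generic dimensions of controllable subspaces and its application,'' \emph{IEEE Trans. Autom. Control}, vol.~25, no.~6, pp.~1192--1196, 1980.

\bibitem{Lind} B. Lindstr\"om, ``On the vector representations of induced matroids,'' \emph{Bull. London Math. Soc.}, vol.~5, pp.~85--90, 1973.

\bibitem{GV} I. Gessel and G. Viennot, ``Binomial determinants, paths, and hook length formulae,'' \emph{Adv. Math.}, vol.~58, pp.~300--321, 1985.

\bibitem{Moo} S. Moothedath, K. Yashashwi, P. Chaporkar, and M. N. Belur, ``Target controllability of structured systems,'' in \emph{Proc. European Control Conference}, 2019.

\bibitem{MDM} A. N. Montanari, C. Duan, and A. E. Motter, ``Target controllability and target observability of structured network systems,'' \emph{IEEE Control Systems Letters}, vol.~7, 2023. arXiv:2309.14263.

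\bibitem{HM} S. Hosoe and K. Matsumoto, ``On the irreducibility condition in the structural controllability theorem,'' \emph{IEEE Trans. Autom. Control}, vol.~24, no.~6, pp.~963--966, 1979.

\bibitem{Edmonds} J. Edmonds, ``Systems of distinct representatives and linear algebra,'' \emph{J. Res. Nat. Bur. Standards}, vol.~71B, pp.~241--245, 1967.

\bibitem{Hirai} H. Hirai, ``On integral polytopes related to Edmonds' problem,'' arXiv:2609.19703, 2026.

\bibitem{KI} V. Kabanets and R. Impagliazzo, ``Derandomizing polynomial identity tests means proving circuit lower bounds,'' \emph{Computational Complexity}, vol.~13, pp.~1--46, 2004.

\end{thebibliography}

\end{document}
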